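\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\def\C{\mathcal{G}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\BC{\mathbb{C}}
\def\BZ{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\kk{\mathbf{k}}
\def\fa{\mathfrak{a}}
\def\fb{\mathfrak{b}}
\def\fc{\mathfrak{c}}
\def\ff{\mathfrak{f}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fl{\mathfrak{l}}
\def\fm{\mathfrak{m}}
\def\fp{\mathfrak{p}}
\def\fq{\mathfrak{q}}
\def\Q{{\rm Q}}
\def\Mat{{\rm Mat}}
\def\GL{{\rm GL}}
\def\SL{{\rm SL}}
\def\PGL{{\rm PGL}}
\def\SO{{\rm SO}}
\def\Sp{{\rm Sp}}
\def\Frac{{\rm Frac}}
\def\Pic{{\rm Pic}\,}
\def\Aut{{\rm Aut}}

\begin{document}

\title[On the Gelfand--Kirillov Problem in Degenerate Clifford Algebras]{On the Gelfand--Kirillov Problem for Generalized Clifford and Lipschitz Groups in Degenerate Complex Clifford Algebras}
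\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{15A66, 17B35, 14E08}
\keywords{degenerate geometric algebra, Clifford algebra, generalized Lipschitz group, Heisenberg algebra, Casimir operator, coadjoint orbit, Gelfand--Kirillov conjecture}

\begin{abstract}
This paper determines when the Lie algebras of the generalized Clifford and Lipschitz groups $\Q^{\overline{1}}$ and $\check{\Q}^{\overline{1}}$ of a degenerate complex geometric algebra $\C_{m,0,r}$, $r\geq1$, reduce to Heisenberg commutation relations and independent Casimir operators by an invertible rational change of variables. That is, we decide the Gelfand--Kirillov conjecture for them. The conjecture holds for $m\leq2$. For $m\geq3$, the answer depends only on $r$ and on $m$ modulo $8$, and it has period $4$ in $r$ for $r\geq5$. It is negative for all $r$ if $m\equiv0,\pm1$. For each of the other five residues, both answers occur infinitely often. For $m\geq5$, the same answer holds for all eight groups that preserve the subspaces determined by the grade involution and reversion. The negative results follow from a condition on the generic coadjoint orbit, which we prove to be necessary for every complex algebraic Lie algebra.
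\end{abstract}

\maketitle

\section{Introduction}

We consider the degenerate complex geometric (Clifford) algebras $\C=\C_{m,0,r}$, $r\geq1$. These are the complexifications of the real algebras $\C_{p,q,r}$ with $p+q=m$. The grade involution and reversion split $\C$ into four subspaces $\C^{\overline{k}}$, $k=0,1,2,3$. Filimoshina and Shirokov \cite{FS} described the stabilizers $\Q^{\overline{k}}$ and $\check{\Q}^{\overline{k}}$ of these subspaces under the adjoint and twisted adjoint representations. These generalized Clifford and Lipschitz groups are applied in equivariant neural networks \cite{glgenn}. All their Lie algebras are built on the Lie algebra $\C^{\overline{2}}$.

One of the findings of \cite{FS} is that, in dimensions two and three, several of these Lie algebras are sums of Heisenberg and abelian Lie algebras. The relation to well-known Lie algebras in arbitrary dimension and signature is left there as an open problem. An isomorphism of this kind is impossible for $m\geq3$, because $\C^{\overline{2}}$ then contains a simple subalgebra. However, there is a classical form of the question that makes sense in every dimension. Can the generators be written as rational expressions in position operators, momentum operators, and independent Casimir operators, which in turn are rational expressions in the generators? If so, the skew field of fractions of the enveloping algebra is called a Weyl field. Gelfand and Kirillov \cite{GK} conjectured that this happens for every algebraic Lie algebra. The conjecture is false in general \cite{AOV,Pr}.

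We answer this question for $\C^{\overline{2}}$ in all degenerate complex signatures (Theorem~\ref{main}). The answer is positive for $m\leq2$, and for $m\geq3$ it is given by Table~\ref{tab_main}. The same answer holds for the Lie algebras of $\Q^{\overline{1}}$, $\Q^{\overline{2}}$, and $\check{\Q}^{\overline{1}}$, and for those of all eight groups if $m\geq5$ (Theorem~\ref{main_q}). In the negative cases, adding further Heisenberg variables does not help.

\begin{table}[ht]
\caption{When the enveloping field of $\C^{\overline{2}}_{m,0,r}$ is a Weyl field, for $m\geq3$ and $r\geq1$}\label{tab_main}
\begin{tabular}{c|l}\hline
$m \bmod 8$ & Values of $r$\\ \hline
$0,1,7$ & none\\
$2$ & $r=3$ or $r\not\equiv3 \pmod 4$\\
$3$ & $r\leq4$ or $r\equiv1 \pmod 4$\\
$4$ & $r\leq3$ or $r\equiv0 \pmod 4$\\
$5$ & $r\leq2$ or $r\equiv3 \pmod 4$\\
$6$ & $r=1$ or $r\not\equiv1 \pmod 4$\\ \hline
\end{tabular}
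\end{table}

The proof has two main parts. For $m\equiv2,\ldots,6\pmod 8$, we prove a periodicity theorem (Theorem~\ref{thm_period}). After Heisenberg variables are split off, the enveloping field is built from symmetric powers of the enveloping field of a small Lie algebra, which depends only on $r$ and $m\bmod8$. For the negative results, we show that the conjecture restricts the generic coadjoint orbit of any algebraic Lie algebra (Theorem~\ref{thm_nec}). This gives two obstructions, a quaternion algebra and a class in the cohomology of a Picard group, and both occur. Theorems \ref{main}, \ref{thm_period}, \ref{thm_orth}, and \ref{main_q} are new. Theorem~\ref{thm_nec} extends an argument that Premet \cite{Pr} gave for simple Lie algebras.

Sections \ref{s_alg} and \ref{s_coad} describe the matrix form of $\C$ and the coadjoint representation of $\C^{\overline{2}}$. Section~\ref{s_prelim} contains three lemmas on enveloping fields, and Section~\ref{s_rel} reviews earlier work. The classification is proved in Section~\ref{s_main} and illustrated in Section~\ref{s_ex}. Section~\ref{s_q} transfers it to the groups of \cite{FS}. Section~\ref{s_concl} concludes.

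\section{Geometric Algebras $\C_{m,0,r}$}\label{s_alg}

Let $n=m+r$ and $r\geq1$. The complex algebra $\C$ has identity element $e$ and anticommuting generators $e_1,\ldots,e_n$, with $e_a^2=e$ for $a\leq m$ and $e_a^2=0$ for $a>m$. The first $m$ generators generate the non-degenerate algebra $\C_m$, and the others generate the Grassmann algebra $\Lambda$. Thus $\C=\C_m\,\widehat{\otimes}\,\Lambda$ is a graded tensor product. The \emph{body} of an element is its image in $\C_m$ when the null generators are sent to zero.

We write $\C^j$ for the subspace of grade $j$, $\C^{(0)}$ and $\C^{(1)}$ for the even and odd subspaces, and $\widetilde{U}$ for the reverse of $U$. The subspace $\C^{\overline{k}}$ is the sum of the $\C^j$ with $j\equiv k\pmod4$. For $k=0,1,2,3$, it consists of the even symmetric, odd symmetric, even skew, and odd skew elements respectively. We use the same notation in any $\BZ_2$-graded algebra with an anti-involution.

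Let $C_{a,b}$ be the non-degenerate complex Clifford algebra with $a+b$ generators, with the anti-involution that fixes $a$ generators and negates the other $b$. So $\C_m=C_{m,0}$. The algebra $\Mat(d,C_{a,b})$ is graded by the parity of the entries. Its anti-involution transposes a matrix and acts on the entries.

\begin{lem}\label{lem_mat}
Let $\B=C_{a,b}$, where $1\leq a+b\leq m$ and $a-b\equiv m\pmod 8$. Then $\C_m\cong\Mat(d,\B)$ as graded algebras with anti-involution, where $d=2^{(m-a-b)/2}$.
\end{lem}
\begin{proof}
Multiplying each of four symmetric generators by the product of all four gives $C_{a+4,b}\cong C_{a,b+4}$.

Let $a+b\geq1$. In $C_{a+1,b+1}$, take a symmetric generator $u$, a skew generator $v$, and a third generator $w$. The element $uv$ and one of $uw$, $vw$ are even and symmetric, and they anticommute. They generate $\Mat(2,\BC)$ with transposition. The centralizer of this subalgebra is generated by $uvw$, which has the same symmetry as $w$, and by the remaining generators. Hence $C_{a+1,b+1}\cong\Mat(2,C_{a,b})$. These two standard isomorphisms give the statement.
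\end{proof}

\section{The Coadjoint Representation of $\C^{\overline{2}}$}\label{s_coad}

Let $G$ be the identity component of the group $\{T\in\C^{(0)}:\ \widetilde{T}T=e\}$. Its Lie algebra is
\begin{equation}
\fg:=\C^{\overline{2}}=\fg_0\oplus\fg_1\oplus\cdots\oplus\fg_r,
\end{equation}
where $\fg_j$ has degree $j$ in the null generators. We have $G=K\ltimes N$, where $K=G\cap\C_m$ has Lie algebra $\fg_0$, and the unipotent group $N$ consists of the elements with body $e$.

Let $\tau(U)$ be the coefficient of $e_1\cdots e_n$ in $U$. We have $\tau(UU')=\tau(U'U)$ if one of the factors is even, and for all $U,U'$ if $n$ is odd. The pairing $\tau(\xi X)$ identifies $\fg^*$ with $\C^{\overline{n-2}}$, and the coadjoint action becomes $\xi\mapsto T\xi T^{-1}$. Restriction of a functional to the abelian ideal $\fg_r$ corresponds to taking its body, which lies in
\begin{equation}
V:=\C_m^{\overline{n-2}}\cong\fg_r^*.
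\end{equation}
An element $x\in V$ is also a functional on $\fg$, and it vanishes on $\fg_j$ for $j<r$.

\begin{lem}\label{lem_split}
Let $\kk\supseteq\BC$ be a field and let $x\in V\otimes\kk$ be invertible and semisimple. Put $y=x^2$; if $n$ is odd, we also allow $y=x$. Let $\fl$ be the centralizer of $y$ in $\fg\otimes\kk$. Then there is a graded decomposition $\fg\otimes\kk=\fl\oplus\fm$ such that $[\fl,\fm]\subseteq\fm$, $x(\fm)=0$, and the form $x([\,\cdot\,,\cdot\,])$ is non-degenerate on $\fm$.
\end{lem}
\begin{proof}
Conjugation by $y$ is a semisimple automorphism $\alpha$ of $\C^{(0)}\otimes\kk$. It preserves the degree in the null generators, and reversion conjugates it to $\alpha^{-1}$. So the kernel and the image of $\alpha-1$ are complementary graded subspaces stable under reversion, and the image is a bimodule over the kernel. Let $\fm$ be the skew part of the image.

The trace property of $\tau$ gives $\tau(x\alpha(X))=\tau(xX)$, so $x(\fm)=0$. Hence $\fl$ and $\fm$ are orthogonal for $x([\,\cdot\,,\cdot\,])$. The radical of this form is the centralizer of $x$, and it lies in $\fl$.
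\end{proof}

\section{Preliminaries on Enveloping Fields and Weyl Fields}\label{s_prelim}

For a Lie algebra $\ff$, let $S(\ff)$ be the symmetric algebra, $U(\ff)$ the enveloping algebra, and $D(\ff)=\Frac\,U(\ff)$ the \emph{enveloping field}. The Weyl algebra $A_a$ over $\BC$ has generators $p_i,q_i$, $i=1,\ldots,a$, with
\begin{equation}\label{ccr}
[p_i,q_j]=\delta_{ij},\qquad[p_i,p_j]=[q_i,q_j]=0.
\end{equation}
A \emph{Weyl field} is a skew field $\BC$-isomorphic to some
$$\mathbb{D}_{a,b}:=\Frac\big(A_a\otimes\BC(z_1,\ldots,z_b)\big).$$
For $b\geq1$, these are the fields $D(\fh)$, where $\fh$ is a direct sum of a Heisenberg and an abelian Lie algebra. The letter $\fh$ is reserved for such sums. We call $D(\ff)$ \emph{stably Weyl} if $D(\ff\oplus\fh)$ is a Weyl field for some $\fh$.

We use three known facts. In the last two, $\ff$ is the Lie algebra of a connected complex linear algebraic group.
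\begin{itemize}
\item[(F1)] If $D(\ff)\cong\mathbb{D}_{a,b}$, then $2a+b=\dim\ff$ \cite{GK}.
\item[(F2)] The center of $D(\ff)$ is fixed by the group and is isomorphic to the field of invariant rational functions on $\ff^*$ \cite{RV}.
\item[(F3)] If $\ff$ is solvable, then $D(\ff)$ is a Weyl field \cite{BGR,Jo,McC}.
\end{itemize}
We also use Rosenlicht's theorem \cite{Ro}: an action of an algebraic group on an irreducible variety has a geometric quotient on a dense open subset.

\begin{lem}\label{lem_lin}
Let $\ff=\fp\oplus\BC X$, where $\fp$ is a subalgebra and $D(\fp)$ is a Weyl field. If $S(\ff)$ contains an $\ff$-invariant of degree exactly one in $X$, then $D(\ff)$ is a Weyl field.
\end{lem}
\begin{proof}
By the Poincar\'e--Birkhoff--Witt (PBW) theorem, $U(\ff)$ is a skew polynomial ring in $X$ over $U(\fp)$. Symmetrization turns the invariant into a central element $z=uX+v$, where $u,v\in U(\fp)$ and $u\neq0$. After the non-zero elements of $U(\fp)$ are inverted, $U(\ff)$ becomes the polynomial ring $D(\fp)[z]$.
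\end{proof}

\begin{lem}\label{lem_sym}
If $D(\ff)\cong\mathbb{D}_{a,b}$ with $b\geq1$, then $D(\ff^{\oplus d})^{S_d}$ is a Weyl field. Here the symmetric group $S_d$ permutes the summands.
\end{lem}
\begin{proof}
Write the $d$ copies of each generator as a column $\mathbf{p}_i$, $\mathbf{q}_i$, or $\mathbf{z}_j$. Let $\mathsf{V}$ be the Vandermonde matrix whose rows consist of the powers $0,\ldots,d-1$ of the entries of $\mathbf{z}_1$. The entries of $(\mathsf{V}^{\rm T})^{-1}\mathbf{p}_i$, $\mathsf{V}\mathbf{q}_i$, and $\mathsf{V}\mathbf{z}_j$, $j\geq2$, are $S_d$-invariant. Together with $\mathbf{z}_1$, they form a new system of standard generators of $D(\ff^{\oplus d})\cong\mathbb{D}_{da,db}$. The invariants are obtained by replacing $\mathbf{z}_1$ with its elementary symmetric functions.
\end{proof}

Let $\ff=\ff_0\oplus\cdots\oplus\ff_r$ be a graded Lie algebra over a field $\kk\supseteq\BC$, where the action of $\ff_0$ comes from a connected algebraic group. Let $x\in\ff_r^*$, and let $I\subset S(\ff_r)$ be the ideal of the orbit of $x$. We put $U(\ff,x):=U(\ff)/IU(\ff)$. By the PBW theorem, this algebra has a filtration whose associated graded algebra is $(S(\ff_r)/I)\otimes S(\ff/\ff_r)$. So it is a Noetherian domain. We denote its skew field of fractions by $D(\ff,x)$.

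\begin{lem}\label{lem_red}
In the setting of Lemma~\ref{lem_split}, let $H$ be the centralizer of $y$ in $K$. Suppose that $H$ is connected, that $K/H$ is rational over $\kk$, and that $K\to K/H$ has a rational section over $\kk$. Then there is an isomorphism of $\kk$-algebras
\begin{equation}
D(\fg\otimes\kk,x)\cong\Frac\big(A_s\otimes D(\fl,x)\big),\qquad 2s=\dim\fm.
\end{equation}
\end{lem}
\begin{proof}
We work over $\kk$ and write $\fg$ for $\fg\otimes\kk$. Put
$$\fb=\fg_{>r/2},\qquad\fp=\fl\oplus\fm_{\geq r/2},\qquad\bar{\fp}=\fp/\fm_{>r/2},\qquad P=H\exp(\fp_{>0}).$$
Then $\fb$ is an abelian ideal of $\fg$, $\fp\supseteq\fb$ is a subalgebra, and $\fm_{>r/2}$ is an ideal of $\fp$. Every element of $Hx$ vanishes on $\fm$ and pairs $\fm_j$ perfectly with $\fm_{r-j}$.

\emph{Step 1: from $\fg$ to $\bar\fp$.} Let $\sigma_0$ be a section over an affine open set $O_0\subseteq K/H$ that is isomorphic to an open subset of an affine space. Put
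$$O=O_0\times\prod_{0<j<r/2}\fm_j,\qquad\sigma(o,u_1,u_2,\ldots)=\sigma_0(o)\exp(u_1)\exp(u_2)\cdots.$$
Since all the subspaces are graded, multiplication identifies $\sigma(O)\times P$ with an open subset of $G$.

Let $\Omega\subseteq\fb^*$ consist of the functionals whose component of degree $r$ lies in $Kx$. Let $\Sigma\subseteq\Omega$ consist of those that vanish on $\fm_{>r/2}$ and whose component of degree $r$ lies in $Hx$. We claim that the map
\begin{equation}\label{birat}
O\times\Sigma\to\Omega,\qquad(w,\eta)\mapsto\sigma(w)\eta,
\end{equation}
is birational. Indeed, suppose $\eta'\in\Omega$ has component $\kappa x$ in degree $r$, where $\kappa\in K$. The stabilizer of $x$ lies in $H$, so $o=\kappa H$ is determined by $\eta'$. If $o\in O_0$, the degree-$r$ component $x'$ of $\sigma_0(o)^{-1}\eta'$ lies in $Hx$. The element $\exp(-u_j)$ does not change the components of degree greater than $r-j$, and it adds $x'([u_j,\cdot\,])$ in degree $r-j$. So there are unique $u_1,u_2,\ldots$ that successively remove the restrictions to $\fm_{r-1},\fm_{r-2},\ldots$. This proves the claim.

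The left action of $\fg$ on $\sigma(O)P\cong O\times P$ commutes with the right action of $P$. It gives a homomorphism $\fg\to{\rm Vect}(O)\ltimes(\kk[O]\otimes\fp)$ whose $\kk[O]$-linear extension is bijective. It sends $X\in\fb$ to the $\fb$-valued function $w\mapsto\sigma(w)^{-1}X\sigma(w)$. Let $\mathcal{D}(O)$ be the algebra of differential operators on $O$. We obtain a homomorphism
$$\Phi:U(\fg)\to\mathcal{D}(O)\otimes_\kk U(\bar\fp,x).$$
On $S(\fb)$, it is the pull-back along (\ref{birat}). Hence $\Phi$ factors through $U(\fg,x)$.

Invert the non-zero functions on $\Omega$ in the source and those on $O\times\Sigma$ in the target. They form Ore sets, because commutators with them are locally nilpotent. Both algebras now contain the field $R=\kk(\Omega)$ and are filtered with $R$ in degree zero. Their associated graded algebras are the symmetric algebras over $R$ of $R\otimes(\fg/\fb)$ and of $R\otimes(\kk^{\dim O}\oplus\fp/\fb)$. The map $\Phi$ identifies these two spaces, so it is an isomorphism. Thus
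$$D(\fg,x)\cong\Frac\big(A_{\dim O}\otimes D(\bar\fp,x)\big),\qquad\dim O=\dim\fm_{<r/2}.$$
If $r$ is odd, then $\bar\fp=\fl$ and the proof is complete.

\emph{Step 2: from $\bar\fp$ to $\fl$.} Let $r$ be even. Then $\bar\fp=\fl\oplus\fm_{r/2}$, and $\fm_{r/2}$ commutes with $\fl_{>0}$ in $\bar\fp$. In $U(\bar\fp,x)$, invert the non-zero functions on $Hx$, and put $R'=\kk(Hx)$. The commutator is a symplectic form on $R'\otimes\fm_{r/2}$. Choose a Darboux basis $(w_i)$; it generates a Weyl algebra.

Let $\mathcal{S}$ be the $R'$-span of the elements $w_iw_j+w_jw_i$. Its action on the $w_i$ by commutators identifies $\math{S}$ with the symplectic Lie algebra over $R'$. For $X\in\fl_0$, the matrix of $[X,\cdot\,]$ on the $w_i$ lies in that Lie algebra. So there is a unique $q_X\in\mathcal{S}$ such that $X'=X-q_X$ commutes with all $w_i$. The element $[X',Y']-[X,Y]'$ lies in $\mathcal{S}$ and commutes with all $w_i$, so it is zero. Also, $q_X$ commutes with $\fl_{>0}$. Thus the elements $X'$, $\fl_{>0}$, and $R'$ satisfy the relations of the localization of $U(\fl,x)$, and they commute with the $w_i$. By the PBW theorem, the localization of $U(\bar\fp,x)$ is the tensor product of that algebra and the Weyl algebra.
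\end{proof}

\section{Related Works}\label{s_rel}

Gelfand and Kirillov \cite{GK} proved their conjecture for nilpotent Lie algebras, $\mathfrak{gl}_d$, and $\mathfrak{sl}_d$. The device of Lemma~\ref{lem_lin} comes from their proof. The solvable case is (F3). Nghi\^em \cite{Ng} treated semidirect products of classical Lie algebras with their standard representations, and algebraic Lie algebras of dimension at most eight are treated in \cite{AOV2}. Lemma~\ref{lem_red} is an algebraic form of the little group method and of the Weil representation, in the spirit of \cite{Ng}. Lemma~\ref{lem_sym} is the usual no-name argument.

The first counterexamples are due to Alev, Ooms, and Van den Bergh \cite{AOV}. They are semidirect products of a non-special semisimple group and a generically free representation. Our quaternion obstruction follows their idea. Their theorem does not apply directly, since $N$ is in general non-abelian, and $K$ modulo the kernel of its action does not act generically freely on $V$ once $m$ is large.

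Premet \cite{Pr} disproved the conjecture for the simple Lie algebras of types $B_d$ ($d\geq3$), $D_d$ ($d\geq4$), $E_6$, $E_7$, $E_8$, and $F_4$, leaving the types $C$ and $G_2$ open. He reduced modulo a prime, used the known center of the enveloping algebra there, and applied the non-rationality theorem of Colliot-Th\'el\`ene, Kunyavski\u{\i}, Popov, and Reichstein \cite{CKPR}. Tikaradze \cite{Ti} used such a reduction for rings of differential operators. Theorem~\ref{thm_nec} follows Premet's strategy, but it needs no description of the center. The cohomological invariant in Theorem~\ref{thm_orth} is the one used in \cite{CKPR} for maximal tori. Here we also need it for finite stabilizers.

\section{The Enveloping Field of $\C^{\overline{2}}$}\label{s_main}

\begin{thm}\label{main}
Let $\fg=\C^{\overline{2}}_{m,0,r}$ over $\BC$, where $r\geq1$. If $m\leq2$, or if $m\geq3$ and $r$ is listed in Table~\ref{tab_main}, then $D(\fg)$ is a Weyl field. In all other cases, $D(\fg)$ is not stably Weyl.
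\end{thm}

The proof is completed at the end of this section.

\subsection{A Necessary Condition}

Fix a non-principal ultrafilter on the odd primes $\ell$, and identify $\BC$ with the ultraproduct of the fields $\overline{\F}_\ell$. ``Almost all'' refers to this ultrafilter. Varieties, algebraic groups, and rational maps over $\BC$ then have reductions for almost all $\ell$, and first-order statements about them transfer by \L o\'s's theorem.

For a finite or profinite group $\Pi$ and a discrete $\Pi$-module $M$, let $H^i_\omega(\Pi,M)$ be the group of classes in $H^i(\Pi,M)$ that vanish on all closed procyclic subgroups.

\begin{thm}\label{thm_nec}
Let $\ff$ be the Lie algebra of a connected complex linear algebraic group $G'$. Suppose that
\begin{equation}\label{hyp}
D(\ff)\cong\Frac(A_a\otimes Z_0),
\end{equation}
where $Z_0$ is a finitely generated extension of $\BC$ of transcendence degree $b=\dim\ff-2a$. Let $F$ be the field of rational functions on the reduction $\ff_\ell^*$, and let $E$ be the subfield of $G'_\ell$-invariants. Then the following hold for almost all $\ell$.
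\begin{itemize}
\item[(a)] There are extensions $E'/E$ and $Z/(F\otimes_EE')$, both of degree a power of $\ell$, such that $Z$ is purely transcendental over $E'$.
\item[(b)] A quaternion algebra over $E$ that splits over $F$ splits over $E$.
\item[(c)] Let $\mathcal{O}$ be a smooth $E$-variety with function field $F$, such that all invertible functions on $\mathcal{O}_{\overline{E}}$ are constant. For every open subgroup $\Pi\subseteq\Aut(\overline{E}/E)$, the group $H^1_\omega(\Pi,\Pic\mathcal{O}_{\overline{E}})$ has no element of order $2$.
\end{itemize}
\end{thm}
\begin{proof}
The extension $F/E$ is regular. Indeed, a field is separable over the fixed field of any group of automorphisms, and $E$ is algebraically closed in $F$ because the group is connected. So $F\otimes_EE'$ is a field for every algebraic extension $E'/E$. By (F2) and Rosenlicht's theorem, $b$ is the codimension of a generic coadjoint orbit. Hence $E$ has transcendence degree $b$ for almost all $\ell$.

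(a) By the PBW theorem, $U(\ff)$ embeds in the ultraproduct of the skew fields $D(\ff_\ell)$, and so does $D(\ff)$. Choose generators $p_i,q_i$ of $A_a$, and field generators $z_j$ of $Z_0$ that are integral over $\BC[z_1,\ldots,z_b]$. For almost all $\ell$, their representatives in $D(\ff_\ell)$ have the following properties. They satisfy (\ref{ccr}) and the equations of integrality. The $z_j$ are central and fixed by $G'_\ell$. Each vector of a basis of $\ff_\ell$ is a quotient of two polynomials in the $p_i,q_i,z_j$.

Put $E'=\overline{\F}_\ell(z_j)$ and $Z=E'(p_i^\ell,q_i^\ell)$. The field $Z$ is central. The $Z$-algebra generated by the $p_i,q_i$ is a finite-dimensional domain, so it is a skew field and equals $D(\ff_\ell)$. It is a quotient of a central simple $Z$-algebra, namely of the Weyl algebra with prescribed values of $p_i^\ell$ and $q_i^\ell$. Hence $Z$ is the center of $D(\ff_\ell)$.

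The map $X\mapsto X^\ell-X^{[\ell]}$ extends to a Frobenius-semilinear equivariant embedding of $F$ in this center, and $D(\ff_\ell)$ has dimension $\ell^{\dim\ff}$ over the image \cite{Ja}. We identify $F$ with the image. Then $[Z:F]$ is a power of $\ell$, and $Z$ has transcendence degree $2a+b$. That of $E'$ is at most $b$. Therefore it equals $b$, and $Z/E'$ is purely transcendental.

The minimal polynomial over $F$ of an invariant element of $Z$ has invariant coefficients. So the field of invariants of $Z$ is algebraic over $E$ and has transcendence degree $b$. It contains $E'$, which is algebraically closed in $Z$. Hence it equals $E'$, and $E\subseteq E'$. Now $F\subseteq F\otimes_EE'\subseteq Z$ gives the statement on the degrees.

(b) The algebra splits over $Z$, hence over $E'$. It splits over $E$ because $[E':E]$ is odd.

(c) Put $\mathcal{U}=(F\otimes_E\overline{E})^\times/\overline{E}^\times$. There is an exact sequence
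$$0\to\mathcal{U}\to{\rm Div}\,\mathcal{O}_{\overline{E}}\to\Pic\mathcal{O}_{\overline{E}}\to0.$$
Its middle term is a permutation module and has trivial $H^1$. So $H^1_\omega(\Pi,\Pic\mathcal{O}_{\overline{E}})$ embeds in $H^2_\omega(\Pi,\mathcal{U})$.

The number of $E$-embeddings of $E'$ in $\overline{E}$ is odd. Fix one whose stabilizer $\Pi'$ has odd index in $\Pi$. By unique factorization of polynomials, $\mathcal{U}'=(Z\otimes_{E'}\overline{E})^\times/\overline{E}^\times$ is a permutation $\Pi'$-module. By Shapiro's lemma, $H^2(\Pi',\mathcal{U}')$ is a direct sum of character groups of open subgroups. A character is determined by its restrictions to procyclic subgroups, so $H^2_\omega(\Pi',\mathcal{U}')=0$. The inclusion $\mathcal{U}\to\mathcal{U}'$ followed by the norm is multiplication by a power of $\ell$. Thus an odd number annihilates $H^2_\omega(\Pi',\mathcal{U})$. By restriction and corestriction, an odd number annihilates $H^2_\omega(\Pi,\mathcal{U})$.
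\end{proof}

\subsection{The Lie Algebras $\fc^0$, $\fc^+$, and $\fc^-$}

Let $\E$ be an algebra with an anti-involution, and let $\E_{\rm s}$ be its space of symmetric elements. Equip $\Mat(2,\BC)$ with the adjugate anti-involution. The skew elements of $\Mat(2,\BC)\otimes\E$ form the Lie algebra
\begin{equation}\label{def_c}
\fc(\E)=\left\{\begin{bmatrix}u&v\\ w&-\widetilde{u}\end{bmatrix}:\quad u\in\E,\quad v,w\in\E_{\rm s}\right\}.
\end{equation}
We need the three cases in Table~\ref{tab_c}. In each of them, $\fc(\E)$ is the Lie algebra of a group $\SL_2\ltimes N'$ with $N'$ unipotent, and $-1\in\SL_2$ acts trivially on it.

\begin{table}[ht]
\caption{Three Lie algebras with Levi factor $\mathfrak{sl}_2$}\label{tab_c}
\begin{tabular}{c|l|c|l}\hline
 & $\E$ and its anti-involution & $\E_{\rm s}$ & Admissible $r$\\ \hline
$\fc^0$ & $\Lambda^{(0)}$, $r$ even, reversion & $\Lambda^{\overline{0}}$ & $r=2$ or $r\equiv0 \pmod 4$\\
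$\fc^+$ & $\Lambda$, reversion & $\Lambda^{\overline{0}}\oplus\Lambda^{\overline{1}}$ & $r\leq4$ or $r\equiv1 \pmod 4$\\
$\fc^-$ & $\Lambda$, Clifford conjugation & $\Lambda^{\overline{0}}\oplus\Lambda^{\overline{3}}$ & $r\leq2$ or $r\equiv3 \pmod 4$\\ \hline
\end{tabular}
\end{table}

The algebras $C_{3,0}$ and $C_{0,3}$ have the form $\Mat(2,\BC)\otimes\BC[\omega]$, where the product $\omega$ of the three generators is central. The elements
\begin{equation}\label{theta}
\vartheta_i=\omega e_{m+i},\qquad i=1,\ldots,r,
\end{equation}
generate a Grassmann algebra. They are symmetric for $C_{3,0}$ and skew for $C_{0,3}$. Hence
\begin{equation}\label{cpm}
(C_{3,0}\,\widehat\otimes\,\Lambda)^{\overline{2}}\cong\fc^+,\qquad(C_{0,3}\,\widehat\otimes\,\Lambda)^{\overline{2}}\cong\fc^-.
\end{equation}

\begin{lem}\label{lem_good}
If $\fc$ is one of $\fc^0,\fc^+,\fc^-$ and $r$ is admissible, then $D(\fc)$ is a Weyl field.
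\end{lem}
\begin{proof}
The matrices (\ref{def_c}) in which $w$ has zero scalar part form an algebraic solvable subalgebra. It is complementary to the lower matrix unit $X\in\mathfrak{sl}_2$. By (F3) and Lemma~\ref{lem_lin}, it suffices to find an invariant of degree one in $X$.

For $\fc^0$ with $r=2$ and $\fc^-$ with $r\leq2$, we have $\E_{\rm s}=\BC$. Then $\mathfrak{sl}_2$ is a direct summand of $\fc$, and we take its Casimir element.

Consider $\fc^0$, $\fc^+$, $\fc^-$ with $r\equiv0,1,3\pmod4$ respectively. The coefficient of $\Lambda^r$ is then a non-degenerate trace on $\E$, and it is preserved by the anti-involution. Combined with the matrix trace, it gives a non-degenerate invariant symmetric form on $\fc$. This form pairs the degrees $j$ and $r-j$, so its Casimir element has degree one in $X$.

It remains to consider $\fc^+=\C^{\overline{2}}_{3,0,r}$ for $r=2,3,4$. Let $Y=\C^1$, with its degenerate bilinear form $\beta$. The subalgebra $\C^2\cong\bigwedge^2Y$ acts on $Y$ and preserves $\beta$ and a volume form. Let $\mu\in\bigwedge^2Y^*$ be the restriction of $\xi\in\fc^*$ to $\C^2$. Its components $\mu_{12},\mu_{13},\mu_{23}$ form the vector $J$ of coordinates on $\mathfrak{sl}_2^*\cong\mathfrak{so}_3^*$. Below, $(\,\cdot\,,\cdot\,)$ is the invariant form on this space, and the quantities $w$, $w_0$ do not depend on $J$.

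If $r=2$, then $\fc=\C^2$ and $\mu\wedge\mu\in\bigwedge^4Y^*\cong Y$. The invariant $\beta(\mu\wedge\mu,\mu\wedge\mu)$ is proportional to $(\mu_{45}J+w,\mu_{45}J+w)$. It has degree one in $X$, because $(J,J)$ has.

If $r=3$, then $\fc=\C^2\oplus\C^6$ with $\C^6$ central. We take the Pfaffian $\mu\wedge\mu\wedge\mu$.

If $r=4$, then $\C^6\cong Y^*$ is an abelian ideal, and $\xi=(\mu,\nu)$ with $\nu\in Y$. An element $\lambda\in Y^*$ fixes $\nu$ and changes $\mu$ by a multiple of $\lambda\wedge\beta(\nu,\cdot\,)$. So $\mu\wedge\mu\wedge\mu\wedge\beta(\nu,\cdot\,)$ is invariant.

The last two invariants have the form $(w,J)+w_0$. They contain the monomials $\mu_{12}\mu_{34}\mu_{56}$ and $\mu_{12}\mu_{45}\mu_{67}\nu_3$ respectively, so $w\neq0$. Since $w$ is $\SO_3$-equivariant, none of its components vanishes identically. Hence the degree in $X$ is one.
\end{proof}

\begin{lem}\label{lem_bad}
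Let $\fc$ be one of $\fc^0,\fc^+,\fc^-$, and suppose that $r$ is not admissible. Then no algebraic Lie algebra of the form $\ff=\fc\oplus\ff'$, with $\ff'$ algebraic, satisfies the hypothesis of Theorem~\ref{thm_nec}.
\end{lem}
\begin{proof}
\emph{Step 1.} Over an algebraically closed field of characteristic other than $2$, consider a linear representation of $\SL_2$ on which $-1$ acts trivially. It admits no equivariant rational map to $\mathbb{P}^1$. Indeed, write such a map as a column $f$ of two coprime polynomials. Then $f(g\xi)=\lambda(g)gf(\xi)$ for a character $\lambda$, which must be trivial. Taking $g=-1$ gives $f=0$.

\emph{Step 2.} For every $\phi\in\E^*$, the form $\phi(vw)$ on $\E_{\rm s}$ is degenerate. To see this, we find $\Lambda^j\subseteq\E_{\rm s}$ whose dimension exceeds that of the part of $\E_{\rm s}$ of degree at most $r-j$. All other degrees have zero product with $\Lambda^j$.

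For $\fc^0$, take $j=r-2$. For $\fc^-$, take $j=r-1$ if $r\equiv0,1$ and $j=r-2$ if $r\equiv2\pmod4$. In these cases, the part of degree at most $r-j$ is $\BC$, while $\dim\Lambda^j>1$. For $\fc^+$, we have $r\geq6$. Take $j=r-2$ if $r\equiv2,3$ and $j=r-3$ if $r\equiv0\pmod4$. The part of degree at most $r-j$ has dimension $r+1<\dim\Lambda^j$.

\emph{Step 3.} Let $G_1=\PGL_2\ltimes N'$, and let $\mathfrak{d}\cong\E$ be the diagonal subalgebra of $\fc$. Every semisimple element $g\neq1$ of $G_1$ is conjugate to a diagonal element of $\PGL_2$, whose fixed space in $\fc^*$ is $\mathfrak{d}^*$.

The commutator of the upper matrix with entry $v$ and the lower matrix with entry $w$ is ${\rm diag}(vw,-wv)$. By Step~2, for each $\phi\in\mathfrak{d}^*$ some non-zero upper matrix annihilates $\mathfrak{d}^*+\fc\cdot\phi$. So the differential of $G_1\times\mathfrak{d}^*\to\fc^*$ is nowhere surjective, and this map is not dominant. Hence a generic $\xi\in\fc^*$ has a unipotent stabilizer.

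If the image of this stabilizer in $\PGL_2$ were non-trivial, it would have a unique fixed point in $\mathbb{P}^1$. This point would define an equivariant rational map, contrary to Step~1. Thus $\PGL_2$ acts generically freely on the Rosenlicht quotient $\fc^*/N'$, which is therefore generically a $\PGL_2$-torsor. By descent, the $G_1$-equivariant rational maps $\fc^*\to\Mat(2,\BC)$ form a quaternion algebra over the field of invariants. Choose its standard generators $\mathbf{i},\mathbf{j}$. They anticommute, and their squares are non-zero scalar invariants.

\emph{Step 4.} Pull $\mathbf{i},\mathbf{j}$ back to $\ff^*$ and reduce modulo $\ell$. For almost all $\ell$, they generate a quaternion algebra over $E$. It consists of equivariant elements of $\Mat(2,F)$, and it splits over $F$. If Theorem~\ref{thm_nec}(b) applied, this algebra would contain an idempotent of rank one. The image of that idempotent is an $\SL_2$-equivariant rational map $\ff_\ell^*\to\mathbb{P}^1$. This contradicts Step~1.
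\end{proof}

\subsection{The Case $m\equiv2,3,4,5,6\pmod8$}

Let $m\geq3$. Using Lemma~\ref{lem_mat}, write $\C_m=\Mat(d,\B)$ with $\B$ as in Table~\ref{tab_blocks}. The even part of $\B$ is $\BC\times\BC$, $\Mat(2,\BC)$, or $\Mat(2,\BC)\times\Mat(2,\BC)$. The anti-involution interchanges the two factors if $m\equiv2\pmod4$, and otherwise it is the adjugate on each factor. This gives the listed groups $K$. In particular, $K$ contains all $T\in\C_m^{(0)}$ with $\widetilde{T}T=e$.

\begin{table}[ht]
\caption{The blocks. In the rows marked ``solvable'', $\fc=(\B\,\widehat\otimes\,\Lambda)^{\overline{2}}$}\label{tab_blocks}
\begin{tabular}{cc|cccl}\hline
$m\bmod8$ & $r\bmod4$ & $\B$ & $K$ & $y$ & $\fc$\\ \hline
$2$ & $0,1,2$ & $C_{2,0}$ & $\GL_d$ & $x^2$ & solvable\\
$2$ & $3$ & $C_{3,1}$ & $\GL_{2d}$ & $x$ & $\fc^+$\\
$3$ & any & $C_{3,0}$ & $\Sp_{2d}$ & $x^2$ & $\fc^+$\\
$4$ & $0,2$ & $C_{4,0}$ & $\Sp_{2d}\times\Sp_{2d}$ & $x^2$ & $\fc^0$\\
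$4$ & $1$ & $C_{0,4}$ & $\Sp_{2d}\times\Sp_{2d}$ & $x$ & $\fc^-$\\
$4$ & $3$ & $C_{4,0}$ & $\Sp_{2d}\times\Sp_{2d}$ & $x$ & $\fc^+$\\
$5$ & any & $C_{0,3}$ & $\Sp_{2d}$ & $x^2$ & $\fc^-$\\
$6$ & $0,2,3$ & $C_{0,2}$ & $\GL_d$ & $x^2$ & solvable\\
$6$ & $1$ & $C_{1,3}$ & $\GL_{2d}$ & $x$ & $\fc^-$\\ \hline
\end{tabular}
\end{table}

\begin{thm}\label{thm_period}
Let $m\geq3$, $m\equiv2,\ldots,6\pmod8$, and $r\geq1$, and take $\fc$ from Table~\ref{tab_blocks}. Put $(d',W)=(2d,S_d\times S_d)$ if $\fc=\fc^0$, and $(d',W)=(d,S_d)$ otherwise. Then
\begin{equation}\label{period}
D(\fg)\cong\Frac\big(A_s\otimes D(\fc^{\oplus d'})^W\big),\qquad2s=\dim\fg-d'\dim\fc.
\end{equation}
Moreover, $D(\fc)$ has a central element $t$ whose copies $t_1,\ldots,t_{d'}$ are algebraically independent, and $\Frac(A_s\otimes D(\fc^{\oplus d'}))$ is obtained from $D(\fg)$ by extending scalars from $\BC(t_1,\ldots,t_{d'})^W$ to $\BC(t_1,\ldots,t_{d'})$.
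\end{thm}
\begin{proof}
Assume first that $\fc\neq\fc^0$.

\emph{Step 1: the invariants of $V$.} Put $V_\B=\B^{\overline{n-2}}$ and $K_\B=\{T\in\B^{(0)}:\widetilde{T}T=e\}$. Listing the basis blades of $\B$ shows that there are two possibilities.
\begin{itemize}
\item $V_\B$ is spanned by one blade, and $K_\B$ acts trivially. Let $t$ be the coordinate on $V_\B$.
\item $V_\B$ is spanned by two, three, or four anticommuting blades, and $K_\B$ acts as the special orthogonal group. Let $t(v)=v^2$.
\end{itemize}
For example, $C_{3,1}^{\overline{3}}$ is spanned by the skew generator and the product of the three symmetric ones. In both cases, the non-zero level sets of $t$ are orbits. There is an element $x_t\in V_\B\otimes\BC(t)$ at which the invariant takes the value $t$.

Consider a generic diagonal matrix $x\in V$ with entries in $V_\B$, and let $t_1,\ldots,t_d$ be the values of $t$ on its entries. The diagonal entries of $x^2$ are distinct non-zero scalars. By Lemma~\ref{lem_split} with $y=x^2$, the functional $x$ pairs the off-diagonal parts of $\fg_0$ and $\fg_r$ perfectly. So the $K$-conjugates of such matrices are dense in $V$.

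An element of $K$ that maps one such matrix to another permutes the diagonal matrix units. So it is the product of a permutation matrix and an element of $K_\B^d$. Thus generic orbits are classified by the unordered tuples $(t_i)$, and
$$\BC(V)^K=\kk:=\BC(t_1,\ldots,t_d)^{S_d}.$$

\emph{Step 2: a point of the generic orbit.} Put $L=\kk(t_1)$ and $\varphi(z)=\prod_i(z-t_i)$. In the power basis of $L$, the form ${\rm Tr}_{L/\kk}(uv/\varphi'(t_1))$ has ones on the antidiagonal and zeros above it. Since $\kk\supseteq\BC$, this form is isometric to a sum of squares. Multiplication therefore embeds $L$ in the symmetric matrices of $\Mat(d,\kk)$.

Put $x=x_{t_1}\in L\otimes V_\B\subseteq V\otimes\kk$. Over $\overline{\kk}$, an orthogonal matrix conjugates $x$ to ${\rm diag}(x_{t_1},\ldots,x_{t_d})$. So $Kx$ is the generic orbit, and $\kk(Kx)=\BC(V)$. By the PBW theorem, $U(\fg)$ and $U(\fg\otimes\kk,x)$ have the same localization at the non-zero functions on $V$ and on $Kx$ respectively. Hence
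\begin{equation}\label{generic}
D(\fg)\cong D(\fg\otimes\kk,x).
\end{equation}

\emph{Step 3: the centralizer.} Take $y$ from Table~\ref{tab_blocks}; in the rows with $y=x$, the number $n$ is odd. The element $x^2$ generates $L$, so its centralizer in $\C\otimes\kk$ is $L\otimes(\B\,\widehat\otimes\,\Lambda)$. The functional $\tau$ on $\Mat(d,\B\,\widehat\otimes\,\Lambda)$ is the matrix trace followed by a functional on $\B\,\widehat\otimes\,\Lambda$. Thus the functional $x$ on this centralizer is obtained from $x_t$ by extending scalars from $\BC(t)$ to $L$ and taking the trace to $\kk$.

If $y=x^2$, we get $\fl=L\otimes\fc$ by (\ref{cpm}). We regard $t$ as an invariant in $S(\fc_r)$.

Let $y=x$, and let $\B'$ be the supercentralizer of $x_t$ in $\B\otimes\BC(t)$. Over $\BC(\sqrt{t})$, the element $x_t$ is conjugate to a multiple of a generator. This generator is skew for $C_{3,1}$ and $C_{0,4}$, and symmetric for $C_{4,0}$ and $C_{1,3}$. The supercentralizer of a generator is generated by the other generators. So $\B'$ is a form of $C_{3,0}$ if $r\equiv3$, and of $C_{0,3}$ if $r\equiv1\pmod4$.

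The even part of $\B'$ projects isomorphically onto the first factor $\Mat(2,\BC(t))$ of $\B^{(0)}\otimes\BC(t)$. The odd part of the center of $\B'$ is spanned by an invertible element $\omega$. Using (\ref{theta}), we again get $\fl=L\otimes\fc$. Here $\fc_r$ is spanned by the central element $\vartheta_1\cdots\vartheta_r$, and $x_t$ does not vanish on it. Rescale $\vartheta_1$ by an element of $\BC(t)^\times$ so that this value is $t$, and denote $\vartheta_1\cdots\vartheta_r\in S(\fc_r)$ by $t$.

In both cases, put $\kk_1=\BC(t_1,\ldots,t_d)$. Then $\fl\otimes_\kk\kk_1=\fc^{\oplus d}\otimes\kk_1$. The ideal of the orbit of $x$ equates the $i$-th copy of the invariant $t$ with the scalar $t_i$. Therefore
\begin{equation}\label{descent}
D(\fl,x)\otimes_\kk\kk_1=D(\fc^{\oplus d}).
\end{equation}
The Galois group $S_d$ acts by permuting the summands, so $D(\fl,x)=D(\fc^{\oplus d})^{S_d}$.

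\emph{Step 4: the quotient $K/H$.} The first classical factor of $K$ acts on the $\kk$-space $L$ in the solvable rows, and on $L^2$ in the other rows. The group $H$ projects isomorphically onto $L^\times$ or $\SL_2(L)$ respectively, regarded as groups over $\kk$. Identify this factor of $K$ with the variety of bases $(v_1,v_2,\ldots)$ of that space. In the symplectic case, we take symplectic bases in which $v_1,v_2$ is the first hyperbolic pair.

A generic $H$-orbit contains exactly one basis with $v_1=1$ in the first case. In the second case, it contains exactly one with $v_1=(1,0)$ and $v_2\in0\oplus L$. The vectors of these bases are chosen one after another in open subsets of affine subspaces, so the bases form a $\kk$-rational variety. The second factor of $K$, if present, is rational too. Thus $K/H$ is rational and $K\to K/H$ has a rational section. Lemma~\ref{lem_red}, (\ref{generic}), and (\ref{descent}) now give both statements.

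\emph{Step 5: the case $\fc=\fc^0$.} Here $K$ and $V$ are products, corresponding to $\C_m^{(0)}=\Mat(2d,\BC)\times\Mat(2d,\BC)$. Apply Steps 1, 2, and 4 to each factor, with $\Mat(2,\BC)$ in place of $\B$ and with two independent sets of variables $t_i$. This gives two fields $L$ and $L'$ over $\kk=\BC(t_1,\ldots,t_{2d})^W$. The two components of $x^2$ have no common eigenvalue. So the centralizer of $x^2$ in $\C_m\otimes\kk$ is even and equals $(L\times L')\otimes\Mat(2,\BC)$. Hence $\fl=(L\times L')\otimes\fc^0$, and we conclude as before.
\end{proof}

\subsection{The Case $m\equiv0,1,7\pmod8$}

\begin{thm}\label{thm_orth}
If $m\geq7$, $m\equiv0,\pm1\pmod8$, and $r\geq1$, then $D(\fg)$ is not stably Weyl.
\end{thm}
\begin{proof}
Suppose that $D(\fg\oplus\fh)$ is a Weyl field. By (F1), Theorem~\ref{thm_nec} applies to $\ff=\fg\oplus\fh$. Work over $\F=\overline{\F}_\ell$, for a prime as in that theorem. We contradict part (c).

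\emph{Step 1: normal forms.} By Lemma~\ref{lem_mat}, $\C_m=\Mat(d,\B)$, where $8$ divides $d$ and $\B$ is $C_{1,0}$, $C_{0,1}$, or $C_{1,1}$. For odd $m$, we have $K=\SO_d$, and $V$ is the space of symmetric or of skew-symmetric matrices. For even $m$, the algebra $\C_m$ is $\Mat(2d,\F)$ with the block grading and transposition, and $K=\SO_d\times\SO_d$. Then $V$ consists of pairs of symmetric matrices, of pairs of skew-symmetric matrices, or of square matrices with the two-sided action.

Let $\fa\subset V$ be the space of classical normal forms. These are diagonal matrices in the symmetric and square cases, and block-diagonal matrices with $2\times2$ blocks in the skew case. Let $H$ be the centralizer of $\fa$ in $K$, and let $W$ be the normalizer of $\fa$ modulo $H$. A generic $x\in\fa$ has stabilizer $H$, and $\F(V)^K=\F(\fa)^W$.

Let $f_i$ be the spectral idempotents of $x^2$, and let $M\subseteq H$ be the group of elements $\sum\pm f_i$ that lie in $K$. In the symmetric and square cases, $H=M$ consists of the diagonal sign matrices of determinant one, embedded diagonally in the square case. In the skew case, $H$ is a maximal torus and $M$ is its $2$-torsion subgroup. For pairs, all these groups are direct products.

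Let $K^\circ\to K$ be the covering by spin groups, and let $H^\circ$ and $M^\circ$ be the preimages of $H$ and $M$. We write $\mathrm{X}(\cdot)$ for the group of characters.

\emph{Step 2: the Picard group of the generic orbit.} Let $\mathcal{O}$ be the generic fibre of the Rosenlicht quotient of $\ff^*$. Over $\overline{E}$, it is an orbit of a semidirect product of $K^\circ$ and a unipotent group. This group has no non-trivial characters and has trivial Picard group. Therefore each of its homogeneous spaces has only constant invertible functions, and has Picard group equal to the character group of the stabilizer \cite{Br}.

The field $\F(V)^K\subseteq E$ is algebraically closed in $F$. So adjoining $\F(\fa)$ to $E$ gives a Galois extension with group $W$. Let $x\in\fa(\overline{E})$ be the corresponding generic point. Taking the body gives a map $\pi:\mathcal{O}_{\overline{E}}\to Kx=K^\circ/H^\circ$. The Galois group acts on $\Pic(K^\circ/H^\circ)=\mathrm{X}(H^\circ)$ through $W$, and $\pi^*$ is equivariant.

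Take a point of $\mathcal{O}_{\overline{E}}$ whose component $\xi\in\fg^*=\C^{\overline{n-2}}$ has body $x$. The spectral idempotents of $\xi^2$ are polynomials in $\xi^2$. So they lie in $\C^{\overline{0}}$, commute with $\xi$, and have bodies $f_i$. Their signed sums with body in $K$ belong to $G$ and fix $\xi$. Hence the stabilizer of the point maps onto a subgroup $H_\xi$ with $M^\circ\subseteq H_\xi\subseteq H^\circ$, and the kernel of this map is unipotent. Restriction of characters gives surjections
\begin{equation}\label{pic}
\mathrm{X}(H^\circ)\xrightarrow{\ \pi^*\ }\Pic\mathcal{O}_{\overline{E}}=\mathrm{X}(H_\xi)\longrightarrow\mathrm{X}(M^\circ).
\end{equation}
The first map and the composite are equivariant, so the second map is too.

It now suffices to find a $2$-subgroup $\Delta\subseteq W$ and a class in $H^1_\omega(\Delta,\mathrm{X}(H^\circ))$ with non-zero image in $H^1(\Delta,\mathrm{X}(M^\circ))$. Indeed, let $\Pi$ be the preimage of $\Delta$ in $\Aut(\overline{E}/E)$. Inflation is injective on $H^1$. So (\ref{pic}) then gives a non-zero element of $2$-power order in $H^1_\omega(\Pi,\Pic\mathcal{O}_{\overline{E}})$. For pairs, we use only the first factor.

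\emph{Step 3: symmetric matrices.} The kernel of $M^\circ\to M$ is generated by a commutator. So $\mathrm{X}(M^\circ)=\mathrm{X}(M)=\F_2^d/\F_2$, with $W=S_d$ permuting the coordinates. Let $\Delta=\BZ/4\times\BZ/2$ act freely on the $d$ coordinates. Then $\F_2^d$ is a free $\F_2[\Delta]$-module, and
$$H^1(\Delta',\F_2^d/\F_2)\cong H^2(\Delta',\F_2)$$
for all subgroups $\Delta'\subseteq\Delta$, compatibly with restriction.

Let $\chi_1,\chi_2:\Delta\to\F_2$ be the reductions of the two coordinates. The class $\chi_1\cup\chi_2$ is non-zero by the K\"unneth formula. It vanishes on subgroups of order $2$, because $\chi_1$ does. It vanishes on cyclic subgroups of order $4$, because there all products of classes of degree one are zero. This is the required class.

\emph{Step 4: square matrices.} The same group $\Delta$ consists of even permutations, and it acts by permuting rows and columns simultaneously. It preserves the intersection of $M^\circ$ with the diagonal of $K^\circ$. This intersection is the group $M^\circ$ of Step~3. Restriction to it is an equivariant retraction of $\mathrm{X}(M^\circ)$ onto $\mathrm{X}(M)$. So the class of Step~3 remains non-zero.

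\emph{Step 5: skew-symmetric matrices.} Here $\mathrm{X}(H^\circ)$ is the weight lattice $\mathsf{P}=\BZ^{d/2}+\BZ(\frac12,\ldots,\frac12)$, and $\mathrm{X}(M^\circ)=\mathsf{P}/2\BZ^{d/2}$. Let $\Delta$ be generated by the commuting involutions
\begin{align*}
g_1(w)&=(-w_1,-w_2,w_4,w_3,w_5,\ldots),\\
g_2(w)&=(w_2,w_1,-w_3,-w_4,w_5,\ldots).
\end{align*}
Put $v=(\frac12,\frac12,0,\ldots,0)$. The cocycle $c(g)=gv-v$ has values in $\mathsf{P}$. It is zero on $\langle g_2\rangle$. It is the coboundary of $(\frac12,\ldots,\frac12)$ on $\langle g_1\rangle$, and of $(1,0,\ldots,0)$ on $\langle g_1g_2\rangle$.

Suppose that $c(g)\equiv gw-w$ modulo $2\BZ^{d/2}$ for some $w\in\mathsf{P}$ and all $g\in\Delta$. The first coordinate for $g_1$ gives $w_1\notin\BZ$. The third coordinate for $g_2$ gives $w_3\in\BZ$. This is impossible in $\mathsf{P}$, so $c$ defines the required class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
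For $m\leq2$, the Lie algebra $\fg$ is algebraic and solvable, and (F3) applies. Theorem~\ref{thm_orth} covers the first row of Table~\ref{tab_main}. Comparing Tables \ref{tab_c} and \ref{tab_blocks}, we see that the other rows list exactly the cases in which $\fc$ is solvable or $r$ is admissible. In these cases, $D(\fc)$ is a Weyl field by (F3) or Lemma~\ref{lem_good}, and its center contains $t$. Then $D(\fg)$ is a Weyl field by (\ref{period}) and Lemma~\ref{lem_sym}.

Let $r$ be not admissible, and suppose that $D(\fg\oplus\fh)\cong\mathbb{D}_{a,b}$. The finite extension of scalars in Theorem~\ref{thm_period} gives
$$D(\fc^{\oplus d'}\oplus\fh')\cong\Frac(A_a\otimes Z_0).$$
Here $\fh'$ is a sum of a Heisenberg and an abelian Lie algebra of dimension $\dim\fh+2s$, and $Z_0$ is finite over $\BC(z_1,\ldots,z_b)$. By (F1) and (\ref{period}), $2a+b=\dim(\fc^{\oplus d'}\oplus\fh')$. This contradicts Lemma~\ref{lem_bad}.
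\end{proof}

\section{Examples on the Considered Lie Algebras}\label{s_ex}

\begin{ex}
For the projective geometric algebra $\C_{3,0,1}$, the Lie algebra $\fg$ is $\mathfrak{sl}_2\ltimes\mathfrak{sl}_2$. Let $J_0,J_\pm$ be a basis of $\mathfrak{sl}_2$ with $[J_0,J_\pm]=\pm2J_\pm$ and $[J_+,J_-]=J_0$. Let $P_0,P_\pm$ be the corresponding basis of the abelian ideal. The generators of the Weyl field are
\begin{gather*}
q_1=P_+,\qquad q_2=P_0,\qquad p_1=\tfrac12P_+^{-1}J_0,\qquad p_2=-\tfrac12P_+^{-1}J_+,\\
z_1=P_0^2+4P_+P_-,\qquad z_2=J_0P_0+2J_+P_-+2J_-P_+.
\end{gather*}
\end{ex}

\begin{ex}
For $\C_{m,0,1}$, the enveloping field is a Weyl field unless $m\geq7$ and $m\equiv0,\pm1\pmod8$. For $m\equiv3\pmod8$, this proves the conjecture for the Takiff algebras $\mathfrak{sp}_{2d}\otimes\BC[\varepsilon]/(\varepsilon^2)$ with $2d=2^{(m-1)/2}$. For $m\equiv7\pmod8$, it disproves the conjecture for $\mathfrak{so}_d\otimes\BC[\varepsilon]/(\varepsilon^2)$ with $d=2^{(m-1)/2}$.
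\end{ex}

\begin{rem}
For $n\leq7$ and $r\geq1$, the field $D(\fg)$ is always a Weyl field. For $n=8$, the only exception is $(m,r)=(7,1)$. For $n=9$, the exceptions are $(3,6)$, $(4,5)$, $(5,4)$, $(7,2)$, and $(8,1)$. The property is not monotone in $r$: for $m=3$, it fails for $r=6,7,8$ and holds again for $r=9$.
\end{rem}

\section{The Lie Algebras of the Generalized Clifford and Lipschitz Groups}\label{s_q}

\begin{thm}\label{main_q}
Let $r\geq1$. Let $\fq\subseteq\C_{m,0,r}$ be the complex Lie algebra of $\Q^{\overline{1}}$, $\Q^{\overline{2}}$, or $\check{\Q}^{\overline{1}}$. If $m\geq5$, allow any of the groups $\Q^{\overline{k}}$, $\check{\Q}^{\overline{k}}$, $k=0,1,2,3$. Then $D(\fq)$ is a Weyl field if and only if $m\leq2$, or $m\geq3$ and $r$ is listed in Table~\ref{tab_main}. Otherwise it is not stably Weyl.
\end{thm}
\begin{proof}
By \cite[Table 1]{FS}, $\fq$ is $\fg+\Lambda^{(0)}$ or $\fg+\Lambda$, possibly with $\C^n$ added. The other summands in that table occur only for the five remaining groups. They involve $\Lambda^j$ with $j\geq n-4$, so they vanish for $m\geq5$.

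The subspaces $\Lambda^{(0)}$ and $\C^n$ are central in $\fq$. The subspace $\Lambda^{(1)}$ commutes with $\fg$, and $[\Lambda^{(1)},\Lambda^{(1)}]\subseteq\Lambda^{(0)}$. If $\Lambda^{(1)}\subseteq\fq$, the commutator is an alternating form on it over the central field $\Frac\,S(\Lambda^{(0)})$. Bring this form to normal form. In all cases, the PBW theorem gives $D(\fq)\cong\Frac(D(\fg)\otimes\mathbb{D}_{a,b})$, where $b\geq1$ because $e\in\fq\setminus\fg$. Thus $D(\fq)\cong D(\fg\oplus\fh)$ for some $\fh$, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusions}\label{s_concl}

We have decided the Gelfand--Kirillov conjecture for $\C^{\overline{2}}_{m,0,r}$, and for the Lie algebras of the generalized Clifford and Lipschitz groups in Theorem~\ref{main_q}, in all degenerate complex signatures. In the cases of Table~\ref{tab_main}, the connection with Heisenberg algebras found in \cite{FS} persists in arbitrarily high dimension as an isomorphism of enveloping fields. In the other cases with $m\geq3$, it is obstructed by the arithmetic of the generic coadjoint orbit. Theorem~\ref{thm_nec} does not involve Clifford algebras and can be applied to other algebraic Lie algebras.

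The negative results hold for all real signatures with $p+q=m$, since a real isomorphism can be complexified. The positive results are proved only over $\BC$, and deciding which real forms inherit them is a natural next problem. We have not treated the non-degenerate case $r=0$, or the five remaining groups of \cite{FS} for $m\leq4$.

\end{document}
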